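\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\B}{\mathcal{B}}
\newcommand{\IO}{\int_\Omega}
\newcommand{\one}{\mathbf{1}}

\title{Titration and Tapering of Optimal Anti-Abeta Treatment in a
Reaction-Diffusion Model of Alzheimer's Disease}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anti-amyloid beta (A$\beta$) therapies for Alzheimer's disease are given over
long periods, so the timing of the dose matters as well as its size. Lee, Kao,
Li, Dan, Wu and Hao model such a therapy by a time-dependent clearance rate in a
Fisher--KPP equation started from a PET scan, and compute optimal schedules
numerically. We ask which shapes these schedules can have, and whether the
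spatial structure of the scan can change the shape.

We prove that every optimal schedule has a single peak, for every domain,
diffusivity, scan, horizon and penalty weight. Under a dose budget, the drug is
given in one block at the maximal rate. For a uniform scan the peak is at time
zero. For every other scan it is delayed on long horizons, both under a budget
and for penalty weights above an explicit threshold, which is sharp for nearly
uniform scans. The delay grows linearly with the horizon, at a rate governed by
the Neumann spectrum and smaller than one third.

An example shows that waiting can increase the benefit of a given amount of drug
by an arbitrarily large factor. The proofs rest on an exact identity: after a
change of time, the marginal benefit of the dose is concave.
\end{abstract}

\section{Introduction}

Alzheimer's disease is marked by the slow accumulation of amyloid beta
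(A$\beta$) plaques in the brain. Antibodies such as \emph{lecanemab} and
\emph{donanemab} remove plaque, at the risk of amyloid-related imaging
abnormalities \cite{vanDyck,Mintun}. A treatment plan must therefore decide how
much drug to give and when. Two basic patterns are \emph{tapering}, in which the
dose is lowered over time, and \emph{titration}, in which it is raised.
Titration is usually motivated by safety.

Optimal control gives a way to compare such plans. Hao, Lenhart and Petrella
\cite{HLP} applied it to a model without spatial structure. Lee, Kao, Li, Dan, Wu
and Hao \cite{Lee} used a Fisher--KPP equation whose initial value is a positron
emission tomography (PET) scan. They minimized the cumulative plaque burden plus
a quadratic penalty with weight $\alpha$, and obtained a unique minimizer among
controls below a given bound when $\alpha$ is large. In their simulations, the
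optimal dose keeps the cumulative burden below that of a constant dose at all
times. Xu et al.\ \cite{Xu} carried out related computations with learned
reaction terms and with penalties that are larger early in the treatment.

The same state equation was used for chemotherapy by Yousefnezhad, Kao and
Mohammadi \cite{YKM}, with constraints on the dose in place of a penalty. They
found the optimizer in a special case, and their results suggest a bang-bang
cycle that begins at the maximal dose and ends with a rest period. For the final
tumor mass, as opposed to the cumulative one, an increasing bang-bang control is
optimal \cite{KMY}. Mazari \cite{Mazari} proved bang-bang properties for
maximization problems with space-dependent controls, and noted that the purely
time-dependent controls of \cite{YKM} are not covered. To our knowledge, no
earlier result gives the shape of the minimizers of the cumulative burden for
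general initial data.

For a uniform scan the model is an ordinary differential equation, and an early
dose is always worth more than a later one. One might expect the same for every
scan, since plaque that is removed early cannot seed more plaque. In this study
we show that this is false, and we find what replaces it. Let $\Omega$ be the
domain, $\rho$ the growth rate and $T$ the horizon.
\begin{itemize}
\item Every optimal dose increases strictly up to a time $t^*\ge0$ and then
decreases strictly to zero. Under a dose budget, every optimal control is
bang-bang with a single treatment block (Theorem~\ref{thm:peak}). No parameter is
assumed to be large or small.
\item For every nonconstant scan and every
$\alpha>\alpha_c:=|\Omega|/(2\rho^2)$, the peak time $t^*$ grows linearly with
$T$. The same holds under a fixed budget, so a cycle that begins at the maximal
dose is then not even locally optimal (Theorem~\ref{thm:titration}). The
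threshold $\alpha_c$ cannot be lowered (Theorem~\ref{thm:taper}).
\item The ratio of the peak dose to the initial dose can be arbitrarily large, and
so can the gain from postponing a fixed budget (Theorem~\ref{thm:large}).
\end{itemize}
Thus titration can be optimal for reasons of efficacy alone, with a penalty that
does not depend on time.

The rest of the paper has four parts. In \S\ref{sec:problem} we state the control
problems and the basic estimates. In \S\ref{sec:shape} we prove the concavity
identity and the single-peak theorem. In \S\ref{sec:location} we locate the peak.
In \S\ref{sec:examples} we compare optimal and constant dosing, return to the
test cases of \cite{Lee}, and construct the example with a large gain. Three
auxiliary lemmas are proved in Appendix~\ref{app}.

\section{Problem Formulation}\label{sec:problem}

Let $\Omega\subset\mathbb{R}^d$ be a bounded connected domain with smooth
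boundary. Let $\rho>0$, and let $D\in L^\infty(\Omega)$ satisfy $D\ge\theta>0$.
The scan $u_0\in L^\infty(\Omega)\cap H^1(\Omega)$ is non-negative and not
identically zero. As in \cite{Lee}, the A$\beta$ concentration $u=u_C$ under the
dose $C(t)\ge0$ solves
\begin{equation}\label{eq:model}
\begin{cases}
u_t-\nabla\cdot(D(\mathbf{x})\nabla u)=\rho(1-u)u-C(t)u
  &\text{in }\Omega\times(0,T),\\
\partial u/\partial\mathbf{n}=0&\text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=u_0&\text{in }\Omega.
\end{cases}
\end{equation}
The cumulative burden is $\B(C)=\int_0^T\IO u_C\,d\mathbf{x}\,dt$. We study the
penalized problem of \cite{Lee},
\begin{equation}\label{Pa}
\min_{C\ge0}\ \mathcal{J}(C),\qquad
\mathcal{J}(C)=\B(C)+\alpha\int_0^TC^2\,dt,\qquad\alpha>0,
\tag{$P_\alpha$}
\end{equation}
together with a dose-constrained problem of the kind considered in \cite{YKM},
\begin{equation}\label{Pb}
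\min\Big\{\B(C):\ 0\le C\le M,\ \int_0^TC\,dt=\Gamma\Big\},\qquad0<\Gamma<MT.
\tag{$P_\Gamma$}
\end{equation}

\begin{definition}
A \emph{schedule} is a non-negative function $C\in L^2(0,T)$. An admissible
schedule is an \emph{optimal control} for \eqref{Pa} or \eqref{Pb} if no
admissible perturbation that is sufficiently small in $L^\infty(0,T)$ lowers the
cost.
\end{definition}

This includes all local and global minimizers. We neither assume nor need
uniqueness.

\subsection{Preliminaries and Notation}

We omit $d\mathbf{x}$ from integrals over $\Omega$. We write $(\cdot,\cdot)$ and
$\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\bar f$ for the
mean of $f$ over $\Omega$, and $u_-,u_+$ for the essential infimum and supremum
of $u_0$. Let $L=\nabla\cdot(D\nabla)$ be the self-adjoint Neumann operator, with
form $\mathcal{E}(f)=\IO D|\nabla f|^2$. The spectrum of $-L$ is discrete, and
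$\lambda_1$ denotes its smallest positive eigenvalue.

We use the weak comparison principle and two other standard facts.
\begin{itemize}
\item[(F1)] If $y_t-Ly\in L^2(0,T;L^2(\Omega))$ and $y(0)\in H^1(\Omega)$, then
$y_t,Ly\in L^2(0,T;L^2(\Omega))$ and $y\in C([0,T];H^1(\Omega))$. Moreover,
$\mathcal{E}(y)$ is absolutely continuous with derivative $-2(Ly,y_t)$
\cite[Chapter~III]{Brezis}.
\item[(F2)] For $t>0$, the operator $e^{tL}$ is bounded from $L^2(\Omega)$ to
$L^\infty(\Omega)$ \cite[\S2.4]{Davies}. Since $\lambda_1>0$, it follows that
$e^{tL}u_0\to\bar u_0$ in $L^\infty(\Omega)$ as $t\to\infty$.
\end{itemize}

Given a schedule, set
\[
a(t)=\exp\Big(\rho t-\int_0^tC\,ds\Big),\qquad
\sigma(t)=\int_0^ta\,ds,\qquad\Sigma=\sigma(T).
\]
The usual integrating factor substitution $u=av$ turns \eqref{eq:model} into
\begin{equation}\label{eq:v}
v_t=Lv-\rho av^2,\qquad v(0)=u_0.
\end{equation}
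This equation has a unique solution with $0\le v\le u_+$, which defines $u_C$
also for unbounded schedules. Since $(\IO v)'\ge-\rho au_+\IO v$, the mass $\IO v$
stays positive. The \textbf{adjoint equation} is
\begin{equation}\label{eq:z}
-z_t=Lz-2\rho avz+a,\qquad z(T)=0.
\end{equation}
Here $z=-aw$, where $w$ is the adjoint state of \cite{Lee}. We have
$0\le z\le\Sigma-\sigma$, so (F1) applies to both $v$ and $z$. Finally, put
\[
V_\gamma=\frac{1}{\rho(\sigma+\gamma)}\quad(\gamma>0),\qquad
\beta=\frac1{\rho u_+}.
\]

\begin{lemma}[Pointwise Bounds]\label{lem:bounds}
There are $t_0>0$ and $b\ge\beta$, depending only on $\Omega,D,\rho,u_0$, such
that for every $T$ and every schedule
\begin{gather}
v\le V_\beta\ \text{ for }0\le t\le T,\qquad
v\ge V_b\ \text{ for }t_0\le t\le T,\label{eq:vbounds}\\
(\sigma+\beta)\frac{\Sigma-\sigma}{\Sigma+\beta}\le z\le\sigma+b
\ \text{ for }0\le t\le T,\qquad
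z(0)\le\frac{\Sigma}{1+\rho u_-\Sigma}.\label{eq:zbounds}
\end{gather}
If $u_->0$, then also $v\ge V_{1/(\rho u_-)}$ for $0\le t\le T$.
\end{lemma}

The next lemma controls the rate at which the plaque becomes uniform. It uses the
Dirichlet quotient method of Bardos and Tartar \cite{BT}.

\begin{lemma}[Decay of Heterogeneity]\label{lem:decay}
Let $u_0$ be nonconstant, and set
\[
Y=(\sigma+\beta)^2(v-\bar v),\qquad g=\rho a(2V_\beta-v-\bar v).
\]
Then $Y(t)\ne0$ for all $t\in[0,T]$. The quotient
$Q=\mathcal{E}(Y)/\|Y\|^2\ge\lambda_1$ is absolutely continuous, and almost
everywhere
\begin{equation}\label{eq:quotient}
\Big|\frac{d}{dt}\log\|Y\|+Q\Big|\le\|g(t)\|_\infty,\qquad
Q'+\frac{\|(L+Q)Y\|^2}{\|Y\|^2}\le\|g(t)\|_\infty^2.
\end{equation}
\end{lemma}

The proofs are given in Appendices~\ref{app:bounds} and~\ref{app:decay}.

\section{Shape of the Optimal Solution}\label{sec:shape}

For any schedule, define
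\[
m(t)=\IO vz,\qquad k(t)=\rho\IO v^2z-\IO v.
\]
Since $v$ and $z$ are bounded and belong to $H^1(0,T;L^2(\Omega))$, these
functions are absolutely continuous and the product rule applies. Equations
\eqref{eq:v} and \eqref{eq:z} and the symmetry of $L$ give
\begin{equation}\label{eq:mprime}
m'=ak,\qquad m(T)=0.
\end{equation}
By Lemma~\ref{lem:bounds}, $m>0$ on $[0,T)$. The same lemma and the inequality
$(\sigma+\beta)/(\Sigma+\beta)\ge\sigma/\Sigma$ give
\begin{equation}\label{eq:mbounds}
1-\frac b\sigma-\frac\sigma\Sigma\ \le\ \frac{\rho\,m}{|\Omega|}\ \le\
1+\frac b\sigma\qquad(t_0\le t\le T).
\end{equation}

We call $m(t)$ the \emph{marginal benefit} of a dose at time $t$, because of the
adjoint formula of \cite{YKM,Lee}. We need this formula with a remainder estimate.

\begin{lemma}[Sensitivity of the Burden]\label{lem:sens}
For schedules $C,\tilde C$ with marginal benefits $m,\tilde m$,
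\begin{equation}\label{eq:sens}
\B(\tilde C)-\B(C)=-\int_0^Tm\,(\tilde C-C)\,dt
+O\big(\|\tilde C-C\|_{L^1}^2\big)
\end{equation}
and $\|\tilde m-m\|_\infty=O(\|\tilde C-C\|_{L^1})$, with constants independent
of the schedules. If the scan is multiplied by $\vartheta>0$, then
\begin{equation}\label{eq:scale}
\B(C;\vartheta u_0)-\B(C;u_0)\le(\vartheta-1)\,m(0).
\end{equation}
Problems \eqref{Pa} and \eqref{Pb} have global minimizers.
\end{lemma}

The proof is given in Appendix~\ref{app:sens}.

\begin{lemma}[Necessary Conditions]\label{lem:necessary}
An optimal control $C^*$ for \eqref{Pa} satisfies $2\alpha C^*=m$. In particular,
it is of class $C^1$. An optimal control $C^*$ for \eqref{Pb} maximizes
$C\mapsto\int_0^TmC\,dt$ over the admissible set. In both cases $m$ is the
marginal benefit of $C^*$.
\end{lemma}

\begin{proof}
For \eqref{Pa}, non-negative perturbations in \eqref{eq:sens} give
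$2\alpha C^*\ge m>0$ almost everywhere. Perturbations in the directions
$-\one_{\{C^*>1/j\}}$, $j\ge1$, then give equality. For \eqref{Pb}, apply
\eqref{eq:sens} along segments in the convex admissible set.
\end{proof}

We now differentiate once more. For the logistic nonlinearity all the reaction
terms cancel, and what remains has a sign.

\begin{lemma}[Concavity of the Marginal Benefit]\label{lem:concave}
For every schedule,
\begin{equation}\label{eq:identity}
k(t)=2\rho\int_t^T\IO zD|\nabla v|^2\,ds-\IO v(T).
\end{equation}
Hence $m$ is a concave function of $\sigma$. There is a unique \emph{peak time}
$t^*\in[0,T)$ such that $m'>0$ on $[0,t^*)$ and $m'<0$ on $(t^*,T]$. It is
positive if and only if $k(0)>0$.
\end{lemma}

\begin{proof}
Since $\IO Lv=0$, equations \eqref{eq:v} and \eqref{eq:z} give
\begin{align*}
k'&=\rho\IO2vz\,(Lv-\rho av^2)+\rho\IO v^2(-Lz+2\rho avz-a)+\rho a\IO v^2\\
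&=\rho\IO\big(2vz\,Lv-v^2Lz\big).
\end{align*}
The products $vz$ and $v^2$ belong to $H^1(\Omega)$. Therefore
\[
k'=\rho\IO D\big(-2z|\nabla v|^2-2v\nabla z\cdot\nabla v
+2v\nabla v\cdot\nabla z\big)=-2\rho\IO zD|\nabla v|^2.
\]
As $k(T)=-\IO v(T)<0$, this proves \eqref{eq:identity}. By \eqref{eq:mprime} we
have $dm/d\sigma=k$, which gives the concavity.

If $u_0$ is constant, then $\nabla v=0$ and $k$ is a negative constant.
Otherwise $\mathcal{E}(v(t))>0$ by Lemma~\ref{lem:decay}, and $z>0$ for $t<T$ by
\eqref{eq:zbounds}, so $k$ is strictly decreasing. Take $t^*=0$ if $k(0)\le0$,
and let $t^*$ be the zero of $k$ otherwise.
\end{proof}

The two terms in the definition of $k$ describe the effect of postponing a small
dose for a moment. The extra plaque adds to the burden directly. It also
increases crowding, which acts mainly where plaque is dense. When the plaque lost
to crowding would have spread to emptier regions and grown there, the second
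effect can outweigh the first.

\begin{theorem}[Single Peak]\label{thm:peak}
Let $\Omega,D,\rho,u_0,T$ be arbitrary. In each statement, $t^*$ is the peak time
of $C^*$.
\begin{enumerate}
\item[(i)] For every $\alpha>0$, every optimal control $C^*$ for \eqref{Pa} is
positive on $[0,T)$, increases strictly on $[0,t^*]$, and decreases strictly on
$[t^*,T]$ to $C^*(T)=0$.
\item[(ii)] Every optimal control for \eqref{Pb} has the form $C^*=M\one_I$,
where $I$ is an interval of length $\Gamma/M$ that contains $t^*$.
\item[(iii)] Let $C^*$ minimize $\B$ among its own rearrangements. This holds,
for example, for a global minimizer of $\B(C)+\int_0^T\Psi(C)\,dt$ with any
continuous toxicity function $\Psi\ge0$. Then, outside a null set, $C^*$ is
nondecreasing on $[0,t^*]$ and nonincreasing on $[t^*,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas~\ref{lem:necessary} and~\ref{lem:concave}.

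For (ii), each level set of $m$ has at most two points. So there is a level $\nu$
for which $I=\{m>\nu\}$ has measure $\Gamma/M$, and $I$ is an interval containing
$t^*$. Lemma~\ref{lem:necessary} gives
$\int_0^T(m-\nu)(M\one_I-C^*)\,dt\le0$. The integrand is non-negative, so
$C^*=M\one_I$ almost everywhere.

For (iii), let $s\ne t$ be Lebesgue points of $C^*$ in $(0,T)$. Exchange the
values of $C^*$ on $[s,s+h]$ and $[t,t+h]$ by translation. By \eqref{eq:sens},
the burden changes by
\[
h\,\big(C^*(t)-C^*(s)\big)\big(m(t)-m(s)\big)+o(h).
\]
The coefficient of $h$ must be non-negative, and Lemma~\ref{lem:concave} gives
the claim.
\end{proof}

Concavity also removes the error term from the upper bound in \eqref{eq:mbounds}.

\begin{lemma}[Ceiling on the Marginal Benefit]\label{lem:ceiling}
For every schedule, $m\le|\Omega|/\rho$ on $[0,T]$.
\end{lemma}

\begin{proof}
Extend $C$ by zero to $[0,\infty)$, so that $\sigma(t)\to\infty$. For $S>T$, let
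$m_S$ be the marginal benefit for the horizon $S$. Comparison in \eqref{eq:z}
gives $m\le m_S$ on $[0,T]$. Let $t\le T$ and $\max\{T,t_0\}<s<S$. By concavity,
$m_S(S)=0$ and \eqref{eq:mbounds},
\[
m(t)\,\frac{\sigma(S)-\sigma(s)}{\sigma(S)-\sigma(t)}\le m_S(s)
\le\frac{|\Omega|}\rho\Big(1+\frac b{\sigma(s)}\Big).
\]
Let $S\to\infty$, and then $s\to\infty$.
\end{proof}

\section{Location of the Peak}\label{sec:location}

It remains to decide when $t^*>0$. We use the quantities
\[
\alpha_c=\frac{|\Omega|}{2\rho^2},\qquad
\omega=\frac{\IO u_0^2}{\IO u_0}-u_-.
\]
The second measures the contrast of the scan. It satisfies
$0\le\omega\le u_+-u_-$ and vanishes only for constant scans.

\subsection{Tapering}

\begin{theorem}[Conditions for Tapering]\label{thm:taper}
The following statements hold for every diffusivity $D$.
\begin{enumerate}
\item[(i)] If $\omega(e^{\rho T}-1)\le1$, then $t^*=0$ for every schedule. Hence
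every optimal control for \eqref{Pa} is strictly decreasing, and
$M\one_{[0,\Gamma/M]}$ is the only optimal control for \eqref{Pb}.
\item[(ii)] If
\begin{equation}\label{eq:smallalpha}
\alpha\le\alpha_c\,\frac{\bar u_0}{u_+}
\Big(1+\omega-\sqrt{\omega^2+2\omega}\Big),
\end{equation}
then for every $T$, every optimal control for \eqref{Pa} is strictly decreasing.
\item[(iii)] For all $\alpha$ and $T$, every optimal control for \eqref{Pa}
satisfies $\max C^*\le(u_+/\bar u_0)\,C^*(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that a schedule has $t^*>0$. Then $\IO u_0<\rho\IO u_0^2z(0)$. Estimating
the right side first by the last bound in \eqref{eq:zbounds}, and then by
$u_0^2\le u_+u_0$, we obtain
\begin{equation}\label{eq:two}
\rho\,\omega\,\Sigma>1,\qquad m(0)>\frac{|\Omega|\,\bar u_0}{\rho\,u_+}.
\end{equation}
Since $\rho\Sigma\le e^{\rho T}-1$, the first inequality proves (i). The second
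and Lemma~\ref{lem:ceiling} prove (iii), which is trivial when $t^*=0$.

For (ii), let $C^*=m/(2\alpha)$ have $t^*>0$, and write $C^*(0)=\rho\xi$. We claim
that
\begin{equation}\label{eq:xi}
\xi<1+\omega+\sqrt{\omega^2+2\omega}.
\end{equation}
Since $\omega>0$, we may assume $\xi>1$. Concavity gives
$C^*\ge\rho\xi(1-\sigma/\Sigma)$, and $da/d\sigma=\rho-C^*$. At
$\sigma_1=\Sigma(1-1/\xi)$ we therefore have
\[
0<a\le1+\rho\int_0^{\sigma_1}\Big(1-\xi+\frac{\xi\sigma}\Sigma\Big)d\sigma
=1-\frac{\rho\Sigma(\xi-1)^2}{2\xi}.
\]
With \eqref{eq:two}, this gives $(\xi-1)^2<2\omega\xi$, which implies
\eqref{eq:xi}. The second inequality in \eqref{eq:two} says that
$\xi>\alpha_c\bar u_0/(\alpha u_+)$. The bracket in \eqref{eq:smallalpha} is the
reciprocal of the right side of \eqref{eq:xi}, so \eqref{eq:smallalpha} fails.
\end{proof}

\subsection{Titration}

As the scan tends uniformly to a positive constant, the right side of
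\eqref{eq:smallalpha} tends to $\alpha_c$. Above $\alpha_c$, any heterogeneity at
all leads to titration on long horizons.

\begin{theorem}[Delay of the Peak]\label{thm:titration}
Let $u_0$ be nonconstant. Consider either \eqref{Pa} with a fixed
$\alpha>\alpha_c$, and put $c=\rho\alpha_c/\alpha$ and $r=\rho-c$, or \eqref{Pb}
with fixed $M,\Gamma$, and put $r=\rho$. There are constants $K$, $T_0$ and
$\Lambda\ge\lambda_1$ such that, for all $T\ge T_0$, every optimal control
satisfies
\begin{equation}\label{eq:peaktime}
\frac{r\,T}{3r+2\Lambda}-K\ \le\ t^*\ \le\ \frac{r\,T}{3r+2\lambda_1}+K.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] For \eqref{Pa}, the dose rises by an amount bounded away from zero:
\[
C^*(0)\le c-1/K,\qquad0\le c-C^*(t)\le K\big(e^{-rt}+e^{-r(T-t)}\big).
\]
\item[(ii)] Let $\Pi_1$ be the orthogonal projection onto the eigenspace of
$\lambda_1$. If $u_->0$ and
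\begin{equation}\label{eq:firstmode}
\|\Pi_1u_0\|>\big((u_+/u_-)^2-1\big)\,\|u_0-\bar u_0\|,
\end{equation}
then \eqref{eq:peaktime} holds with $\Lambda=\lambda_1$.
\item[(iii)] For \eqref{Pb} there is a positive eigenvalue $\lambda$ of $-L$,
independent of $M$ and $\Gamma$, such that $t^*/T\to\rho/(3\rho+2\lambda)$ as
$T\to\infty$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:firstmode} holds for $u_0=\frac12+\epsilon\varphi$ with
$\epsilon>0$ small, whenever $\varphi\in L^\infty\cap H^1$ and
$\Pi_1\varphi\ne0$. So the upper bound in \eqref{eq:peaktime} is attained, up to
the additive constant, for every $\Omega$ and $D$.

\begin{proof}
The constant $K$ may change from line to line, but does not depend on $t$, $T$ or
the optimal control. We write $X\asymp X'$ if $X'/K\le X\le KX'$.

\textbf{Step 1: Growth of $a$.} For \eqref{Pb} we have
$e^{\rho t-\Gamma}\le a\le e^{\rho t}$. For \eqref{Pa}, Lemma~\ref{lem:ceiling}
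gives $C^*\le|\Omega|/(2\alpha\rho)=c$. Thus $a'\ge ra$, and
$\sigma'=a\ge1+r\sigma$. It follows that $\sigma\ge(e^{rt}-1)/r$ and
$\sigma/\Sigma\le e^{-r(T-t)}$. Inserting these bounds in \eqref{eq:mbounds}
gives the second estimate in (i) for $t\ge t_0$, and for $t\le t_0$ it is
trivial. In particular, $\int_0^T(c-C^*)\,dt\le K$. In both problems, therefore,
\[
a\asymp\sigma+\beta\asymp e^{rt}.
\]
For $T\ge\max\{t_0,2\}$, Lemma~\ref{lem:bounds} now yields
\begin{equation}\label{eq:sizes}
\IO v(T)\asymp e^{-rT},\qquad z\le Ke^{rt}\ \text{ for }t\le T,\qquad
z\ge e^{rt}/K\ \text{ for }t\le T-1.
\end{equation}
It also gives $0\le g\le2ab/(\sigma+\beta)^2$ for $t\ge t_0$, and
$0\le g\le2a/\beta$ for all $t$. Hence $\|g(t)\|_\infty\le Ke^{-rt}$.

\textbf{Step 2: The zero of $k$.} By \eqref{eq:quotient}, there is a constant
$\Lambda$, independent of $T$ and of the control, with
\begin{equation}\label{eq:Ysize}
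\lambda_1\le Q\le\Lambda,\qquad\|Y(t)\|\asymp\exp\Big(-\int_0^tQ\,ds\Big).
\end{equation}
Set $F(t)=\exp(-3rt-2\int_0^tQ\,ds)$. Since
$\mathcal{E}(v)=(\sigma+\beta)^{-4}Q\|Y\|^2$, the integral
$\IO zD|\nabla v|^2$ is at most $KF$ on $[0,T]$ and at least $F/K$ on $[0,T-1]$.
Also $3r+2\lambda_1\le-F'/F\le3r+2\Lambda$. Therefore \eqref{eq:identity} and
\eqref{eq:sizes} give
\begin{align}
k(t)&\le KF(t)-e^{-rT}/K&&(0\le t\le T),\label{eq:kup}\\
k(t)&\ge F(t)/K-Ke^{-rT}&&(0\le t\le T-2).\label{eq:klow}
\end{align}
For large $T$, \eqref{eq:klow} shows that $k\ge1/K$ on $[0,1]$. For \eqref{Pa}
this gives $C^*(0)\le C^*(1)-1/K\le c-1/K$, which completes (i).

It also shows that $t^*>0$, so $k(t^*)=0$. By \eqref{eq:kup},
$F(t^*)\ge e^{-rT}/K$. Hence $t^*\le T/3+K\le T-2$ for large $T$, and
\eqref{eq:klow} gives $F(t^*)\le Ke^{-rT}$. We have proved
\begin{equation}\label{eq:master}
\Big|\,3rt^*+2\int_0^{t^*}Q\,ds-rT\,\Big|\le K,
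\end{equation}
and \eqref{eq:peaktime} follows.

\textbf{Step 3: Proof of (ii).} Put $\chi(t)=\int_0^t\|g\|_\infty\,ds$ and
$\gamma=1/(\rho u_-)$. Since $V_\gamma\le v\le V_\beta$,
\[
\chi(T)\le2\int_0^\infty\Big(\frac1{\sigma+\beta}-\frac1{\sigma+\gamma}\Big)
d\sigma=2\log\frac{u_+}{u_-}.
\]
By \eqref{eq:quotient}, $e^{\lambda_1t}\|Y(t)\|\le e^{\chi(t)}\|Y(0)\|$. The
equation \eqref{eq:Y} for $Y$ gives
$(e^{\lambda_1t}\Pi_1Y)_t=e^{\lambda_1t}\Pi_1(gY)$, and the norm of the right
side is at most $\chi'e^{\chi}\|Y(0)\|$. Hence
\[
e^{\lambda_1t}\|\Pi_1Y(t)\|\ge\|\Pi_1Y(0)\|-\big((u_+/u_-)^2-1\big)\|Y(0)\|.
\]
The right side is a positive constant by \eqref{eq:firstmode}. So
\eqref{eq:Ysize} gives $\int_0^t(Q-\lambda_1)\,ds\le K$, and we conclude by
\eqref{eq:master}.

\textbf{Step 4: Proof of (iii).} Let $Y^0,Q^0,g^0$ correspond to $C\equiv0$ on
$[0,\infty)$. We show that $Q^0$ tends to an eigenvalue, as Foias and Saut
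\cite{FS} did for the Navier--Stokes equations. As in Step~1,
$\|g^0(t)\|_\infty\le Ke^{-\rho t}$. By \eqref{eq:quotient}, the function
$Q^0-\int_0^t\|g^0\|_\infty^2\,ds$ is nonincreasing and bounded below, so $Q^0$
has a limit $\lambda\ge\lambda_1$. The same inequality shows that
$\|(L+Q^0)Y^0\|/\|Y^0\|$ is square integrable on $(0,\infty)$. It therefore tends
to zero along a sequence $t_j\to\infty$, and $\lambda$ lies in the spectrum of
$-L$.

By Theorem~\ref{thm:peak}(ii), an optimal control vanishes on
$[0,t^*-\Gamma/M]$, so $Q=Q^0$ there. Since $t^*\to\infty$ and $Q\le\Lambda$, we
get $\int_0^{t^*}Q\,ds=\lambda t^*+o(t^*)$. Now use \eqref{eq:master}.
\end{proof}

{\bf Remark:} So far we have used only comparison, (F1), (F2), the discreteness
of the spectrum and integration by parts. The results therefore also hold on a
smooth closed connected surface, such as a model of the cortex.

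\section{Applications and Examples}\label{sec:examples}

\subsection{Comparison with Constant Dosing}

Let $C^*$ be an optimal control for \eqref{Pa}, with state $u^*$. Following
\cite{Lee}, we compare it with the constant dose
$\hat C=T^{-1}\int_0^TC^*\,dt$, with state $\hat u$, through the cumulative
advantage
\[
\Delta(t)=\int_0^t\IO(\hat u-u^*)\,ds.
\]
In the simulations of \cite{Lee}, $\Delta$ is positive at all positive times.

\begin{theorem}[Optimal and Constant Dosing]\label{thm:constant}\leavevmode
\begin{enumerate}
\item[(i)] If $\omega(e^{\rho T}-1)\le1$, then $\Delta(t)>0$ for $0<t\le T$.
\item[(ii)] If $C^*$ is decreasing, then it leaves more plaque at the end of the
treatment: $u^*(T)\ge\hat u(T)$ in $\Omega$, and $\IO u^*(T)>\IO\hat u(T)$.
\item[(iii)] If $u_0$ is nonconstant, $\alpha>\alpha_c$ and $T$ is large, then
$\Delta(t)<0$ for all small $t>0$.
\end{enumerate}
\end{theorem}

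\begin{proof}
In (i) and (ii), $C^*$ is strictly decreasing. Hence
$H(t)=\int_0^t(C^*-\hat C)\,ds$ is positive on $(0,T)$ and vanishes at both ends.

For (i), let $m_\xi$ be the marginal benefit of $\hat C+\xi(C^*-\hat C)$ for the
horizon $t$, where $0\le\xi\le1$. Theorem~\ref{thm:taper}(i) gives $m_\xi'<0$ on
$(0,t]$, and $m_\xi(t)=0$. By \eqref{eq:sens},
\[
\Delta(t)=\int_0^1\!\!\int_0^tm_\xi H'\,ds\,d\xi
=-\int_0^1\!\!\int_0^tm_\xi'H\,ds\,d\xi>0.
\]

For (ii), we have $a^*=e^{-H}\hat a<\hat a$ on $(0,T)$, and $a^*(T)=\hat a(T)$.
The difference $\delta=v^*-\hat v$ solves
\[
\delta_t=L\delta-\rho a^*(v^*+\hat v)\delta+\rho(\hat a-a^*)\hat v^2,
\qquad\delta(0)=0.
\]
The source is non-negative and not identically zero. Thus $\delta\ge0$, and
integration over $\Omega$ gives $\IO\delta(T)>0$.

For (iii), Theorem~\ref{thm:titration}(i) gives $\hat C\ge c-K/T>C^*(0)$ for
large $T$. Now $\Delta$ is of class $C^2$, with $\Delta(0)=\Delta'(0)=0$ and
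$\Delta''(0)=(C^*(0)-\hat C)\IO u_0<0$.
\end{proof}

Part (ii) reflects the known fact that late doses are best for the final mass
\cite{KMY}.

\subsection{1D and 2D Test Cases}

The 1D and 2D experiments of \cite{Lee} use $\rho=0.012$ and $T=42$, so that
$e^{\rho T}-1<0.66$. For every scan with values in $[0,1]$ and every $\alpha$,
the optimal dose therefore tapers, and Theorem~\ref{thm:constant}(i) and (ii)
apply.

In the 1D experiment, $\Omega=(0,1)$, $D=0.002$ and $u_0=(1+\cos2\pi x)/2$. Here
$\omega=3/4$ and $\alpha_c\approx3472$, and \eqref{eq:smallalpha} holds for
$\alpha\le544$. The value $\alpha=100$ used in \cite{Lee} thus gives a tapering
dose on every horizon. For $\alpha>\alpha_c$, and for \eqref{Pb}, we have instead
\[
t^*=\frac{r\,T}{3r+8\pi^2D}+O(1).
\]
For \eqref{Pb}, the coefficient of $T$ is about $0.062$.

To prove this formula, note that $v$ is symmetric about $x=1/2$, so
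$Q\ge4\pi^2D$. By the maximum principle for $v_x$, the function $v$ is
nonincreasing on $(0,1/2)$, as is $\varphi=\cos2\pi x$. Hence
\[
(v^2,\varphi)=\frac12\iint\big(v(x)^2-v(y)^2\big)
\big(\varphi(x)-\varphi(y)\big)\,dx\,dy\le2V_\beta\,(v,\varphi).
\]
By \eqref{eq:v}, $e^{4\pi^2Dt}(Y,\varphi)$ is then nondecreasing. So
\eqref{eq:Ysize} gives $\int_0^t(Q-4\pi^2D)\,ds\le K$, and \eqref{eq:master}
applies.

\subsection{A Case with an Arbitrarily Large Gain from Waiting}

By Theorem~\ref{thm:taper}(iii), a large rise in the dose requires a concentrated
scan. We now show that there is no bound independent of the data. In the example,
plaque travels from a small deposit to the rest of the domain as a sharp front,
whose arrival time is almost unaffected by early treatment.

\begin{theorem}[Unbounded Gain from Waiting]\label{thm:large}
Let $\Omega=(0,1)$ and $\rho=1$, and fix $M,\Gamma>0$ and $N>1$. There are
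$D\in L^\infty(\Omega)$ with positive infimum and a Lipschitz scan
$0<u_0\le1$ such that the following hold for every sufficiently large $T$.
\begin{enumerate}
\item[(i)] Every global minimizer $C^*$ of \eqref{Pb} satisfies
\[
\B(0)-\B(C^*)\ge N\big(\B(0)-\B(M\one_{[0,\Gamma/M]})\big).
\]
\item[(ii)] If $\alpha$ is sufficiently large, depending on $T$, then every
optimal control for \eqref{Pa} satisfies $\max C^*\ge N\,C^*(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $0<\varepsilon<\min\{\Gamma/(6N),1/(12N)\}$ and put $\eta=\varepsilon/4$. We
treat two cases together:
\[
(C,\vartheta)=(M\one_{[0,\Gamma/M]},1)\qquad\text{and}\qquad
(C,\vartheta)=(0,1/2).
\]
Let $\tilde u$ be the state with schedule $C$ and scan $\vartheta u_0$, and let
$u^0$ be the untreated state with scan $u_0$. We will choose $D$ and $u_0$ so
that, in both cases and for all large $T$,
\begin{equation}\label{eq:useless}
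\int_0^T\IO(u^0-\tilde u)\,dt\le3\varepsilon.
\end{equation}

\textbf{Step 1: Construction.} Let $n$ solve $n'=n(1-\eta-C-n)$ with
$n(0)=\vartheta$. Then $n(t)\to1-\eta>1/(1+\varepsilon)$. Choose $s>\Gamma/M$
with $n(s+\varepsilon)\ge1/(1+\varepsilon)$ in both cases. Define $\mu$ by
$e^{\mu\varepsilon}=\frac32e^s$, and put
\[
\ell=\tfrac12\varepsilon e^{-s},\qquad q=\frac\eta{9\mu},\qquad
f_*=\tfrac12e^{-\mu(s+\varepsilon)},\qquad y_0=(f_*/4)^{1/q}.
\]
These four numbers lie in $(0,1)$. With $y=\max\{x-1+\ell,0\}/\ell$ and a small
$\kappa>0$, set
\[
f(x)=\kappa(1+x^2)+2\min\{y^q,\,y_0^{q-1}y\},\qquad
\Phi(x)=\int_0^xf,\qquad D=\frac{\mu\Phi}{f'}.
\]
On $(0,1-\ell)$ we have $D=\frac\mu2(1+x^2/3)$. On $(1-\ell,1)$, both $\Phi$ and
$f'$ lie between positive constants. So $D$ is bounded and has positive infimum.

For $\kappa=0$ and $y>y_0$ we have $\Phi\le\ell yf$ and $f'=qf/(\ell y)$, so that
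$\mu\Phi f'/f^2\le\mu q=\eta/9$. This expression is continuous in $\kappa$,
uniformly on $\{y>y_0\}$. On $\{y\le y_0\}$ we have $f\le2\kappa+f_*/2$. We can
therefore fix $0<\kappa<\min\{f_*/4,\ell/2\}$ such that
\begin{equation}\label{eq:thin}
\mu\Phi f'/f^2\le2\eta/9\qquad\text{wherever }f\ge f_*.
\end{equation}

Let $G(\zeta)$ equal $\zeta$ on $[0,\frac12]$,
$\zeta-\frac12(\zeta-\frac12)^2$ on $[\frac12,\frac32]$, and $1$ on
$[\frac32,\infty)$. Then $G'$ is Lipschitz, and
\[
\min\{1,\tfrac23\zeta\}\le G(\zeta)\le\min\{1,\zeta\},\qquad
0\le-\zeta^2G''(\zeta)\le\tfrac92G(\zeta).
\]
Take $u_0=G(f)$. Then $\IO u_0\le2\kappa+\ell\le\varepsilon e^{-s}$.

\textbf{Step 2: Barriers.} Put $\zeta=e^{\mu t}f$ and $h=G(\zeta)$. The flux
$Dh_x=\mu e^{\mu t}\Phi\,G'(\zeta)$ is Lipschitz in $x$. It vanishes at $x=0$,
and also at $x=1$ because $f(1)>2$. Differentiating it, we find
\[
h_t-Lh=-\zeta^2G''(\zeta)\,\frac{\mu\Phi f'}{f^2}.
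\]
For $t\le s+\varepsilon$, the factor $G''(\zeta)$ vanishes unless $f\ge f_*$. So
\eqref{eq:thin} gives $0\le h_t-Lh\le\eta h$ for these times. Thus $e^th$ is a
supersolution of the untreated equation, as is the constant $1$. Moreover, since
$h\le1$,
\[
(nh)_t-L(nh)\le nh(1-C-n)\le nh(1-C-nh).
\]
Hence $u^0\le\min\{1,e^th\}$ and $\tilde u\ge nh$ for $t\le s+\varepsilon$. By the
choice of $\mu$,
\[
h(s+\varepsilon)\ge\min\{1,e^s\zeta(s)\}\ge\min\{1,e^sh(s)\}\ge u^0(s).
\]
It follows that $\tilde u(s+\varepsilon)\ge u^0(s)/(1+\varepsilon)$.

\textbf{Step 3: Proof of \eqref{eq:useless}.} Let $T>s+\varepsilon$. Both states
are untreated after time $s$. Apply \eqref{eq:scale} to the scan
$u^0(s)/(1+\varepsilon)$, with factor $1+\varepsilon$ and horizon
$T-s-\varepsilon$. With Step~2, comparison and Lemma~\ref{lem:ceiling}, this gives
\[
\int_s^{T-\varepsilon}\IO u^0\,dt-\int_{s+\varepsilon}^T\IO\tilde u\,dt
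\le\varepsilon.
\]
Also $\int_0^s\IO u^0\,dt\le e^s\IO u_0\le\varepsilon$ and
$\int_{T-\varepsilon}^T\IO u^0\,dt\le\varepsilon$. Adding the three inequalities
proves \eqref{eq:useless}.

\textbf{Step 4: Conclusion.} Let $I=[T/2,T/2+\Gamma/M]$. For the schedules
$\xi M\one_I$, $0\le\xi\le1$, we have $e^{t-\Gamma}\le a\le e^t$. For large $T$,
\eqref{eq:mbounds} therefore gives $m\ge1/2$ on $I$, uniformly in $\xi$.
Integrating \eqref{eq:sens} in $\xi$, we get $\B(0)-\B(M\one_I)\ge\Gamma/2$. By
\eqref{eq:useless}, the immediate block reduces the burden by at most
$3\varepsilon<\Gamma/(2N)$. This proves (i).

Let $m^0$ be the marginal benefit of the zero schedule. We have just seen that
$m^0(T/2)\ge1/2$. By \eqref{eq:scale} with $\vartheta=1/2$ and
\eqref{eq:useless}, $m^0(0)\le6\varepsilon<1/(2N)$. Every optimal control for
\eqref{Pa} satisfies $C^*\le1/(2\alpha)$ by Lemma~\ref{lem:ceiling}. So
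Lemma~\ref{lem:sens} gives $\|2\alpha C^*-m^0\|_\infty=O(1/\alpha)$ for fixed
$T$, and (ii) follows.
\end{proof}

\section{Conclusion}

In the reaction-diffusion model of \cite{Lee}, an optimal treatment consists of
at most one titration phase followed by one taper. Repeated pulses are never
optimal. The spatial structure of the scan matters qualitatively: a uniform scan
always calls for the largest dose first, while any other scan delays the peak on
long horizons, under a fixed budget or when $\alpha>\alpha_c$. These are
statements about the model and its cumulative objective, not clinical
recommendations.

Two questions remain open. For a strongly heterogeneous scan and a long horizon,
we have not determined whether titration occurs when $\alpha$ lies between the
bound \eqref{eq:smallalpha} and $\alpha_c$. Also, Theorem~\ref{thm:large} uses a
strongly varying diffusivity. We do not know whether the ratio of the peak dose
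to the initial dose has a bound independent of the data when $D$ is constant and
$\Omega$ is convex.

\begin{thebibliography}{99}
\bibitem{BT} C.~Bardos and L.~Tartar, Sur l'unicit\'e r\'etrograde des
\'equations paraboliques et quelques questions voisines, \emph{Arch. Rational
Mech. Anal.} 50 (1973), 10--25.

\bibitem{Brezis} H.~Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes
de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{Davies} E.~B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge
University Press, 1989.

\bibitem{FS} C.~Foias and J.-C. Saut, Asymptotic behavior, as $t\to+\infty$, of
solutions of Navier--Stokes equations and nonlinear spectral manifolds,
\emph{Indiana Univ. Math. J.} 33 (1984), 459--477.

\bibitem{HLP} W.~Hao, S.~Lenhart and J.~R. Petrella, Optimal anti-amyloid-beta
therapy for Alzheimer's disease via a personalized mathematical model,
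\emph{PLoS Comput. Biol.} 18 (2022), e1010481.

\bibitem{KMY} C.-Y. Kao, S.~A. Mohammadi and M.~Yousefnezhad, Is maximum
tolerated dose (MTD) chemotherapy scheduling optimal for glioblastoma
multiforme?, \emph{Commun. Nonlinear Sci. Numer. Simul.} (2024).

\bibitem{Lee} S.~Lee, C.-Y. Kao, Z.~Li, T.~Dan, G.~Wu and W.~Hao, Optimal control
for anti-Abeta treatment in Alzheimer's disease using a reaction-diffusion model,
arXiv:2504.07913 (2025).

\bibitem{Mazari} I.~Mazari, The bang-bang property in some parabolic bilinear
optimal control problems via two-scale asymptotic expansions, arXiv:2111.04796
(2021).

\bibitem{Mintun} M.~A. Mintun et al., Donanemab in early Alzheimer's disease,
\emph{N. Engl. J. Med.} 384 (2021), 1691--1704.

\bibitem{vanDyck} C.~H. van Dyck et al., Lecanemab in early Alzheimer's disease,
\emph{N. Engl. J. Med.} 388 (2023), 9--21.

\bibitem{Xu} X.~Xu, T.~Dan, Z.~Zhou, B.~Li, G.~Wu and W.~Hao, Neural
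operator-based digital twins for modeling amyloid-$\beta$ and tau propagation and
treatment optimization in Alzheimer's disease, arXiv:2606.25185 (2026).

\bibitem{YKM} M.~Yousefnezhad, C.-Y. Kao and S.~A. Mohammadi, Optimal
chemotherapy for brain tumor growth in a reaction-diffusion model, \emph{SIAM J.
Appl. Math.} 81 (2021), 1077--1097.
\end{thebibliography}

\appendix
\section{Proofs of the Lemmas}\label{app}

\subsection{Pointwise Bounds}\label{app:bounds}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
The function $V_\gamma$ solves the differential equation in \eqref{eq:v}, and
\[
Z_\gamma=(\sigma+\gamma)\frac{\Sigma-\sigma}{\Sigma+\gamma}
\]
solves \eqref{eq:z} with $V_\gamma$ in place of $v$. By comparison,
$v\le V_\beta$, and hence $z\ge Z_\beta$. If $u_->0$ and $\gamma=1/(\rho u_-)$,
then likewise $v\ge V_\gamma$ and
$z(0)\le Z_\gamma(0)=\Sigma/(1+\rho u_-\Sigma)$. If $u_-=0$, we use
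$z(0)\le\Sigma$.

By (F2), there is $t_0>0$ with $e^{t_0L}u_0\ge\bar u_0/2$. Suppose first that
$T\ge t_0$. Since $v_t\ge Lv-\rho u_+e^{\rho t}v$, we have
\[
v(t_0)\ge\tfrac12\bar u_0\exp(-u_+e^{\rho t_0})=:\frac1{\rho b_0}.
\]
Thus $v\ge V_{b_0}$ and $z\le Z_{b_0}\le\sigma+b_0$ on $[t_0,T]$. For $t\le t_0$,
the inequality $-z_t\le Lz+a$ gives
\[
z(t)\le\|z(t_0)\|_\infty+\sigma(t_0)\le b_0+2e^{\rho t_0}/\rho.
\]
If $T<t_0$, then $z\le\Sigma\le e^{\rho t_0}/\rho$. In both cases
$b=\beta+b_0+2e^{\rho t_0}/\rho$ has the required properties.
\end{proof}

\subsection{Decay of Heterogeneity}\label{app:decay}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Let $\Pi f=f-\bar f$. Since $\Pi(v^2)=\Pi\big((v+\bar v)(v-\bar v)\big)$ and
$2a/(\sigma+\beta)=2\rho aV_\beta$, equation \eqref{eq:v} gives
\begin{equation}\label{eq:Y}
Y_t=LY+\Pi(gY).
\end{equation}
Consider an interval $[0,t_1)$ on which $Y\ne0$. There
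$\frac d{dt}\log\|Y\|=-Q+(gY,Y)/\|Y\|^2$, which gives the first inequality in
\eqref{eq:quotient}. Put $R=(L+Q)Y$, so that $(R,Y)=0$. By (F1) and \eqref{eq:Y},
\[
\|Y\|^2Q'=-2(R,Y_t)=-2\|R\|^2-2\big(R,\Pi(gY)\big)
\le-\|R\|^2+\|g\|_\infty^2\|Y\|^2.
\]
This is the second inequality. Since $g$ is bounded, $Q$ is bounded on $[0,t_1)$,
and $\log\|Y\|$ is bounded below there. By continuity, $Y(t_1)\ne0$. As
$Y(0)\ne0$, the function $Y$ has no first zero.
\end{proof}

\subsection{Sensitivity of the Burden}\label{app:sens}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Let $\tilde a,\tilde v,\tilde z,\tilde\B$ correspond to a schedule $\tilde C$ and
a scan $\tilde u_0$. The difference $\delta=\tilde v-v$ solves
\[
\delta_t=L\delta-2\rho av\delta-\rho a\delta^2-\rho(\tilde a-a)\tilde v^2.
\]
With \eqref{eq:z}, this gives
\[
\frac d{dt}\IO z\delta=-a\IO\delta
-\rho\IO z\big(a\delta^2+(\tilde a-a)\tilde v^2\big).
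\]
Since $\tilde\B-\B=\int_0^T\IO\big(a\delta+(\tilde a-a)\tilde v\big)\,dt$,
integration in time yields
\begin{equation}\label{eq:exact}
\begin{aligned}
\tilde\B-\B={}&\IO z(0)(\tilde u_0-u_0)-\rho\int_0^Ta\IO z\delta^2\,dt\\
&-\int_0^T(\tilde a-a)\Big(\rho\IO\tilde v^2z-\IO\tilde v\Big)dt.
\end{aligned}
\end{equation}
Taking $\tilde C=C$ and $\tilde u_0=\vartheta u_0$ proves \eqref{eq:scale}.

Now let $\tilde u_0=u_0$. The functions $a,v,z$ are bounded independently of the
schedule. The differences $\tilde v-v$ and $\tilde z-z$ solve linear equations
with non-negative absorption coefficients, so comparison gives
\begin{equation}\label{eq:lip}
\|\tilde v-v\|_\infty+\|\tilde z-z\|_\infty=O(\|\tilde a-a\|_\infty).
\end{equation}
Put $H(t)=\int_0^t(\tilde C-C)\,ds$, so that $|H|\le\|\tilde C-C\|_{L^1}$. Since
$a,\tilde a\le e^{\rho T}$, Taylor's formula gives $\tilde a-a=O(|H|)$ and
$\tilde a-a=-aH+O(H^2)$. The estimate on $\tilde m-m$ follows from
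\eqref{eq:lip}. Equation \eqref{eq:exact} becomes
\[
\tilde\B-\B=\int_0^THak\,dt+O\big(\|\tilde C-C\|_{L^1}^2\big).
\]
By \eqref{eq:mprime} and an integration by parts, this is \eqref{eq:sens}.

Finally, a minimizing sequence for \eqref{Pa} or \eqref{Pb} is bounded in
$L^2(0,T)$, so a subsequence converges weakly to an admissible schedule. The
corresponding functions $a$ converge uniformly, and the burdens converge by
\eqref{eq:lip}. The penalty is weakly lower semicontinuous, so the limit is a
global minimizer.
\end{proof}

\end{document}
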